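# Universal dynamics and chaotic attractors in the bidomain system with FitzHugh–Nagumo kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the FitzHugh–Nagumo kinetics in the excitable range $0<a<1/2$, $\kappa>1/4$, $\varepsilon$ small. We prove that every smooth flow on a closed manifold occurs on an exponentially attracting invariant manifold of the unstimulated three-dimensional bidomain system, up to an arbitrarily small $C^r$ error, a slowing of time and one additional rotating phase. One may prescribe constant conductivities and choose the domain, or prescribe the domain and choose smooth conductivity tensors. In particular, for suitable domains or conductivities, the bidomain and monodomain systems have robust chaotic attractors with arbitrarily many expanding directions. The same holds for the Rogers–McCulloch and linearized Aliev–Panfilov models, provided that a chain of such cells carries a stable travelling pulse.

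## 1. Introduction.

### a) Aim of the paper and main results.

In a piece of cardiac muscle $\Omega\subset\mathbb R^3$, the potentials $\Phi_i$, $\Phi_e$, $\Phi_{tr}=\Phi_i-\Phi_e$ and the gating variable $W$ are governed by the bidomain system

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)-\operatorname{div}(M_i\nabla\Phi_i)=I_i,\tag{1.1}$$
$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)+\operatorname{div}(M_e\nabla\Phi_e)=-I_e,\tag{1.2}$$
$$\partial_tW+G(\Phi_{tr},W)=0,\tag{1.3}$$
$$\mathfrak n^TM_i\nabla\Phi_i=\mathfrak n^TM_e\nabla\Phi_e=0\quad\text{on }\partial\Omega.\tag{1.4}$$

Here $\Omega$ is a bounded Lipschitz domain, and the tensors $M_i$, $M_e$ are symmetric, bounded and uniformly elliptic. We call $(\Omega,M_i,M_e)$ a *tissue*. The case $M_e=\lambda M_i$ with a constant $\lambda>0$ is the monodomain system. With $0<a<1$ and $b,\kappa,\varepsilon>0$, the FitzHugh–Nagumo, Rogers–McCulloch and linearized Aliev–Panfilov models are, in this order,

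$$I_{ion}(v,w)=v(v-a)(v-1)+w,\qquad G(v,w)=\varepsilon w-\varepsilon\kappa v;\tag{1.5}$$
$$I_{ion}(v,w)=bv(v-a)(v-1)+vw,\qquad G(v,w)=\varepsilon w-\varepsilon\kappa v;\tag{1.6}$$
$$I_{ion}(v,w)=bv(v-a)(v-1)+vw,\qquad G(v,w)=\varepsilon w-\varepsilon\kappa\big((a+1)v-v^2\big).\tag{1.7}$$

For these models, [Kunisch/Wagner 14] proves uniqueness of weak solutions and their Lipschitz dependence on the stimuli over a finite horizon, as a basis for optimal control. The practical purpose of such control is to terminate re-entry and fibrillation, that is, activity which sustains itself without a stimulus; see [Nagaiah/Kunisch/Plank 13].

This raises the question of which self-sustained activity the equations admit. Irregular activity is familiar from simulations of excitable media, see [Sinha/Sridhar 07] and [Hattoum et al. 26]. Periodic solutions of the bidomain system have been constructed under periodic forcing in [Hieber/Kajiwara/Kress/Tolksdorf 17]. We know of no proof, however, that the unstimulated system has a chaotic attractor.

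We show that, with the kinetics fixed and identical at all points, the choice of the tissue alone produces every kind of finite-dimensional dynamics. From now on, $I_i=I_e=0$. All that we ask of the kinetics is that it conducts an action potential.

**Hypothesis (H).** *For some $g>0$, the infinite chain of cells $x_j=(v_j,w_j)$, $j\in\mathbb Z$,*

$$\dot v_j+I_{ion}(v_j,w_j)=g\,(v_{j+1}-2v_j+v_{j-1}),\qquad\dot w_j+G(v_j,w_j)=0,\tag{1.8}$$

*has a solution $U_j(t)=\bar U(j-t/\tau)$ with $\tau>0$, $\bar U\not\equiv0$ and $\bar U(\pm\infty)=0$. Moreover, there are $C,\beta>0$ such that every solution starting sufficiently near $U(0)$ in $\ell^\infty$ satisfies, for some $\vartheta\in\mathbb R$,*

$$\|x(t)-U(t+\vartheta)\|_{\ell^\infty}\le Ce^{-\beta t}\,\|x(0)-U(0)\|_{\ell^\infty}\quad\forall\,t\ge0.\tag{1.9}$$

For the FitzHugh–Nagumo model, **(H) is a known theorem** whenever

$$0<a<1/2,\qquad\kappa>1/4,\qquad0<\varepsilon<\varepsilon_0(a,\kappa).\tag{1.10}$$

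It is the nearest-neighbour case of Theorems 2.1 and 2.3 in [Schouten-Straatman/Hupkes 19], whose parameters are $r_0=a$, $\rho=\varepsilon\kappa$, $\gamma=1/\kappa$ and $h=g^{-1/2}$. The spectral stability of the continuous pulse assumed there is due to [Jones 84] and [Yanagida 85]; for the range $0<\gamma<4$, see also [Carter/de Rijk/Sandstede 16]. For the models (1.6) and (1.7), (H) remains an assumption.

The state of the system is $(\Phi_{tr},W)\in\mathrm X=W^{1,2}(\Omega)\times L^3(\Omega)$, and $S^t$ denotes the solution operator. Put $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Theorem 1.1. (Universality of the bidomain system)** *Fix the FitzHugh–Nagumo model with (1.10), or any of the models (1.5)–(1.7) which satisfies (H). Then there is $\omega>0$ with the following property. Let $X$ be a smooth vector field on a closed manifold $\Sigma$, and let $r\ge1$, $\eta>0$. Prescribe either*

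*1) constant symmetric positive definite matrices $M_i$ and $M_e$, or*

*2) a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ and a number $\lambda>0$.*

*Then one can choose a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ in case 1), and smooth tensors $M_i$, $M_e=\lambda M_i$ in case 2), such that the unstimulated system has an exponentially attracting invariant $C^r$-manifold $\mathcal M\subset\mathrm X$ diffeomorphic to $\mathbb T\times\Sigma$. On $\mathcal M$, the system reads*

$$\dot\theta=\omega+R_0(\theta,\phi),\qquad\dot\phi=\delta\,\big(X(\phi)+R_1(\theta,\phi)\big)\tag{1.11}$$

*with $0<\delta\le\eta$ and $\|R_0\|_{C^r},\|R_1\|_{C^r}\le\eta$. The conclusion persists under sufficiently small symmetric $L^\infty$-perturbations of $M_i$ and $M_e$.*

**Theorem 1.2. (Robust chaotic attractors)** *Under the assumptions of Theorem 1.1., in either case and for every $k\ge1$, the tissue can be chosen such that the system has a compact exponentially attracting invariant manifold $\mathcal M$ with the following properties.*

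*1) The flow on $\mathcal M$ has no stationary point and has positive topological entropy.*

*2) There are $c,\beta>0$ such that, at every point of $\mathcal M$, the tangent vectors $\zeta$ from some $k$-dimensional subspace satisfy $\|DS^t\zeta\|\ge c\,e^{\beta t}\|\zeta\|$ for all $t\ge0$.*

*This persists under sufficiently small symmetric $L^\infty$-perturbations of $M_i$ and $M_e$.*

The choice $M_i=M_e=2\,\mathrm{Id}$ in case 1) gives the classical FitzHugh–Nagumo equations with the Neumann Laplacian. The domains in case 1) contain thin channels, and we have no bound on the contrast or anisotropy of the tensors in case 2). No assertion is made about a particular physiological geometry.

The realization of arbitrary vector fields in parabolic equations was developed in [Poláčik 95], [Dancer/Poláčik 99], [Vakulenko 00] and [Vakulenko 18]. There the reaction terms or space-dependent sources are adapted to the vector field. In [Nijholt/Pereira/Queiroz/Turaev 23], chaos in diffusively coupled identical stable units is obtained by local bifurcation, with a freely chosen coupling matrix between the components. These freedoms are absent here: the reaction is fixed, there is no source, and only the potential diffuses, through a symmetric operator. Moreover, under (1.10) the only stationary solution is the linearly stable rest state, so there is no equilibrium from which to bifurcate.

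Our construction starts from stable re-entrant circuits and connects them by strands of almost resting cells. Two observations make it work. First, although all conductances are positive, such strands can isolate one harmonic and give it an arbitrary phase lag. This follows from Pringsheim's theorem on power series. Second, the resulting phase equations approximate arbitrary vector fields in spite of their symmetry.

The remaining tools are classical in kind. For the reduction of thin-channel domains to networks, see [Colin de Verdière 87] and [Morita 90]. For long periodic waves near a pulse, see [Gardner 97], and for phase reduction, [Hoppensteadt/Izhikevich 97]. The use of auxiliary units to approximate a vector field comes from neural networks; see [Funahashi/Nakamura 93] and [Vakulenko 00].

Section 2 shows that every finite network of cells can be imitated by a tissue. Section 3 constructs the circuits and derives their phase equations. Section 4 contains the proofs of the main theorems.

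### b) Notations.

Norms $\|\cdot\|_q$ and the scalar product $\langle\cdot,\cdot\rangle$ on $\Omega$ refer to the probability measure $dx/|\Omega|$. The bidomain form is

$$\mathcal A(u)=\min\Big\{\frac1{|\Omega|}\int_\Omega\big(\nabla u_i^TM_i\nabla u_i+\nabla u_e^TM_e\nabla u_e\big)\,dx\ \Big|\ u_i-u_e=u\Big\},\quad u\in W^{1,2}(\Omega).\tag{1.12}$$

Let $A\ge0$ be the associated self-adjoint operator in $L^2(\Omega)$. Elimination of $\Phi_e$ gives the reduced system (cf. [Kunisch/Wagner 14], Subsection 2.e))

$$\partial_t\Phi_{tr}+A\Phi_{tr}+I_{ion}(\Phi_{tr},W)=0,\qquad\partial_tW+G(\Phi_{tr},W)=0.\tag{1.13}$$

The nonlinearity is a continuous polynomial map from $L^6\times L^3$ into $L^2\times L^3$. Hence (1.13) generates a local semiflow $S^t$ on $\mathrm X$ which is smooth in the initial data. Its trajectories are the weak solutions of that paper (Theorem 1.4. and Remarks 3.4., 3.5. there).

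A compact invariant set $\mathcal M$ is *exponentially attracting* if $\operatorname{dist}(S^tx,\mathcal M)\le Ce^{-\beta t}\operatorname{dist}(x,\mathcal M)$ near $\mathcal M$ for some $C,\beta>0$. We write $\mathbf 1=(1,\dots,1)$ and $\mathbf e=(1,0)^T$. The Jacobian of $-(I_{ion},G)$ at $(0,0)$ is denoted by $B$. In all three models, the eigenvalues of $B-s\,\mathbf e\mathbf e^T$ have negative real parts for every $s\ge0$.

### c) Invariant manifolds.

Let $\Psi$ be a $C^r$-diffeomorphism of a closed manifold. A compact invariant $C^r$-submanifold $\mathcal N$ is *normally attracting of order $r$* if there are $\beta_0\ge0$ and $\beta_1>r\beta_0$ with two properties: $\|D\Psi^n|_{T\mathcal N}\|\le Ce^{\beta_0|n|}$ for $n\in\mathbb Z$, and the map induced by $D\Psi^n$ on the normal bundle has norm at most $Ce^{-\beta_1n}$ for $n\ge0$. For flows, the term refers to the time-one map.

**Theorem 1.3. (Persistence;** [Fenichel 71], [Hirsch/Pugh/Shub 77], Theorem 4.1**)** *Such a manifold is exponentially attracting. Every diffeomorphism $\Psi'$ sufficiently near $\Psi$ in $C^r$ has an invariant manifold which is normally attracting of order $r$, with nearly the same rates, and which tends to $\mathcal N$ in $C^r$ as $\Psi'\to\Psi$.*

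In infinite dimensions, the following elementary case suffices.

**Lemma 1.4. (Invariant graphs)** *For $K,r\ge1$ there are $\eta_0,C>0$ with the following property. Let $Y$ be any Banach space with closed unit ball $Y_1$. Let $\Psi:\mathbb T^K\times Y_1\to\mathbb T^K\times Y$ differ from $(\theta,y)\mapsto(\theta,0)$ by at most $\eta_0$ in $C^{r+1}$. Then there is $\Gamma\in C^r(\mathbb T^K,Y)$ with $\|\Gamma\|_{C^r}\le1/2$ whose graph is mapped onto itself, and $\Psi$ at least halves the distance $\|y-\Gamma(\theta)\|$. For two such maps,*

$$\|\Gamma-\Gamma'\|_{C^r}\le C\,\|\Psi-\Psi'\|_{C^0}^{1/(r+1)}.\tag{1.14}$$

**Proof.** If $\|\Gamma\|_{C^{r+1}}\le1$, then $\theta\mapsto\Psi_1(\theta,\Gamma(\theta))$ is a diffeomorphism within $C\eta_0$ of the identity in $C^{r+1}$. Thus $\Psi$ maps the graph of $\Gamma$ onto the graph of a function $\Psi_*\Gamma$ with $C^{r+1}$-norm at most $C\eta_0\le1/2$. Comparing the images of $(\theta,y)$ and $(\theta,\Gamma(\theta))$, we find

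$$\|\Psi_2(\theta,y)-(\Psi_*\Gamma)(\Psi_1(\theta,y))\|\le C\eta_0\,\|y-\Gamma(\theta)\|.$$

So $\Psi_*$ contracts the $C^0$-distance by the factor $1/2$. In the same way, $\|\Psi_*\Gamma-\Psi'_*\Gamma\|_{C^0}\le C\|\Psi-\Psi'\|_{C^0}$.

The inequality $\|\cdot\|_{C^r}\le C\|\cdot\|_{C^0}^{1/(r+1)}\|\cdot\|_{C^{r+1}}^{r/(r+1)}$ extends to $Y$-valued maps by composition with functionals. It shows that $\Psi_*^n0$ converges in $C^r$. Applied to $\Psi_*^n0-(\Psi'_*)^n0$, it gives (1.14). ∎

If the map in either statement is the time-$T$ map of a continuous semiflow, then the attracting manifold $\mathcal N$ is invariant under the semiflow. Indeed, for small $t\ge0$, the set $S^t\mathcal N$ lies near $\mathcal N$ and is mapped onto itself by $S^T$. It is therefore contained in $\mathcal N$.

## 2. Networks of cells and their imitation by tissues.

### a) Tissues close to a network.

A *network* consists of $N$ cells with masses $m_j>0$ and conductances $g_{jk}=g_{kj}\ge0$. Its equations are

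$$m_j\big(\dot v_j+I_{ion}(v_j,w_j)\big)=\sum_kg_{jk}(v_k-v_j),\qquad\dot w_j+G(v_j,w_j)=0.\tag{2.1}$$

We abbreviate (2.1), and later (1.8), as $\dot x=f(x)$, with flow $\varphi^t$. In both cases $\frac d{dt}|x_j|^2\le C(1+\sup_k|x_k|^2)$, since $v_j^2|w_j|$ is bounded by a small multiple of $v_j^4$ plus $Cw_j^2$. Thus solutions exist for all $t\ge0$.

A common factor in all masses and conductances does not change (2.1). In this section we normalize $\sum_jm_j=1$ and put $\mathcal L(v)=\sum_{j<k}g_{jk}(v_j-v_k)^2$.

**Definition 2.1.** A tissue is *$\eta$-close to the network* if there are a measurable partition $\Omega=\Omega_1\cup\dots\cup\Omega_N$ and a continuous linear surjection $\xi:W^{1,2}(\Omega)\to\mathbb R^N$ such that

$$\big|\,|\Omega_j|/|\Omega|-m_j\big|\le\eta\quad\forall\,j,\tag{2.2}$$
$$\Big\|u-\sum_j\xi_j(u)1_{\Omega_j}\Big\|_6^2\le\eta\,\mathcal A(u)\quad\forall\,u\in W^{1,2}(\Omega),\tag{2.3}$$
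$$\big|\inf\{\mathcal A(u)\mid\xi(u)=v\}-\mathcal L(v)\big|\le\eta\,|v|^2\quad\forall\,v\in\mathbb R^N.\tag{2.4}$$

A small $L^\infty$-perturbation of the tensors changes $\mathcal A$ by a factor near $1$. Hence an $\eta$-close tissue remains $2\eta$-close.

**Proposition 2.2. (Convergence of the dynamics)** *Fix a network and numbers $T,R>0$, $r\ge1$. For every $\eta$-close tissue with $\eta$ small, there are a Banach space $Y$, linear coordinates $(x,y)\in\mathbb R^{2N}\times Y$ on $\mathrm X$, and an operator $\Lambda$ on $Y$ with $\|\Lambda\|\le e^{-\varepsilon T}$, such that the following holds. Solutions of (1.13) satisfy $\dot x=f(x)+\tilde f(x,y)$, and on the ball of radius $R$,*

$$\|\tilde f\|_{C^r}+\|S^T-(\varphi^T,\Lambda)\|_{C^r}\to0\quad\text{as }\eta\to0,\tag{2.5}$$

*uniformly with respect to the tissue.*

**Proposition 2.3. (Existence of close tissues)** *For every network and every $\eta>0$, an $\eta$-close tissue exists in each of the cases 1) and 2) of Theorem 1.1.*

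### b) Proof of Proposition 2.2.

The symbol $o(1)$ refers to $\eta\to0$. All bounds are uniform with respect to the tissue.

• **Step 1.** *The low eigenspace.* Put $Pu=\sum_j\xi_j(u)1_{\Omega_j}$. By (2.2), the quantities $\|Pu\|_2$, $\|Pu\|_6$ and $|\xi(u)|$ are comparable. Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $A$, and let $E$ be the span of the first $N$ eigenfunctions.

On $\ker\xi$, (2.3) gives $\|u\|_2^2\le\eta\mathcal A(u)$. Hence $\lambda_{N+1}\ge1/\eta$, and the infimum in (2.4) is attained at a function $u_v$ depending linearly on $v$. By (2.3) and (2.4), $\mathcal A(u_v)\le C\|u_v\|_2^2$, so that $\lambda_N\le C$.

Consequently, $\|u-Pu\|_6=o(1)\|u\|_2$ on $E$, and $\xi$ is bijective on $E$. The basis $e_j$ of $E$ with $\xi_k(e_j)=\delta_{jk}$ satisfies

$$\|e_j-1_{\Omega_j}\|_6=o(1).\tag{2.6}$$

For $u\perp E$ we have $\|u\|_2^2\le\eta\mathcal A(u)$. Together with (2.3), this yields

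$$|\xi(u)|+\|u\|_6=o(1)\,\mathcal A(u)^{1/2}\quad\text{for }u\perp E.\tag{2.7}$$

Finally,

$$\mathcal A\Big(\sum_jv_je_j\Big)=\mathcal L(v)+o(1)|v|^2.\tag{2.8}$$

The lower bound is contained in (2.4). For the upper bound, let $u'$ be the orthogonal projection of $u_v$ onto $E$. Then $\mathcal A(u')\le\mathcal A(u_v)$, and $\xi(u')=v+o(1)|v|$ by (2.7). Since $\lambda_N\le C$, (2.8) follows.

• **Step 2.** *The equations in the new coordinates.* Write

$$\Phi_{tr}=\sum_jv_je_j+\tilde v,\qquad W=\sum_jw_je_j+\tilde w,\qquad\tilde v,\tilde w\perp E.$$

Put $x=(v_j,w_j)_j$ and $y=(\tilde v,\tilde w)$, with norm $\mathcal A(\tilde v)^{1/2}+\|\tilde w\|_3$. By (2.6), the orthogonal projection $Q$ onto $E^\perp$ is uniformly bounded in $L^3$, and $\|Q1_{\Omega_j}\|_3=o(1)$.

On bounded sets of $(x,y)$, (2.6) and (2.7) give $\Phi_{tr}=\sum_jv_j1_{\Omega_j}+o(1)$ in $L^6$ and $\langle\tilde w,1_{\Omega_j}\rangle=o(1)$. Write $G=\varepsilon w-h(v)$ and $\partial_wI_{ion}=h_1(v)$, where $\deg h\le2$ and $\deg h_1\le1$. Hölder's inequality gives

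$$I_{ion}(\Phi_{tr},W)=\sum_j\big(I_{ion}(v_j,w_j)+h_1(v_j)\tilde w\big)1_{\Omega_j}+o(1)\quad\text{in }L^2,$$
$$h(\Phi_{tr})=\sum_jh(v_j)1_{\Omega_j}+o(1)\quad\text{in }L^3.$$

Testing (1.13) with the $e_j$ and using (2.8), we obtain $\dot x=f(x)+\tilde f(x,y)$ with $\tilde f=o(1)$. The remaining equations are

$$\partial_t\tilde v+A\tilde v=-QI_{ion}(\Phi_{tr},W),\qquad\partial_t\tilde w+\varepsilon\tilde w=Qh(\Phi_{tr}).\tag{2.9}$$

The first right-hand side is bounded in $L^2$, and the second is $o(1)$ in $L^3$. All these maps are polynomials of degree at most three. Their derivatives therefore obey the same bounds on bounded sets.

• **Step 3.** *The solution operator.* By the spectral theorem,

$$\int_0^\infty\|A^{1/2}e^{-tA}Q\|_{L^2\to L^2}\,dt\le\int_0^\infty t^{-1/2}e^{-t/(2\eta)}\,dt=o(1).$$

Write the equations in integrated form in $C^0([0,T],\mathbb R^{2N}\times Y)$. They differ from

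$$x(t)=x(0)+\int_0^tf(x)\,ds,\qquad\tilde v(t)=e^{-tA}\tilde v(0),\qquad\tilde w(t)=e^{-\varepsilon t}\tilde w(0)$$

by a polynomial map which is $o(1)$, with all derivatives, on bounded sets. By Gronwall's inequality, the linearization of this decoupled system has an inverse bounded independently of the tissue.

The implicit function theorem shows that the solutions of both systems, as functions of the initial data, differ by $o(1)$ in $C^r$. Since $e^{-TA}$ has norm at most $e^{-T/\eta}$ on $E^\perp$, we get (2.5) with $\Lambda(\tilde v,\tilde w)=(0,e^{-\varepsilon T}\tilde w)$. ∎

### c) Proof of Proposition 2.3.

After an arbitrarily small change of $\mathcal L$, we may assume $g_{jk}>0$ for all $j\ne k$.

• **Step 1.** *Chambers and channels.* Choose bounded Lipschitz domains $D_1,\dots,D_N$ with disjoint closures, together with disjoint vertical segments of a common length $l$, one for each pair $j<k$. The segment leads from a flat horizontal piece of $\partial D_j$ up to such a piece of $\partial D_k$ and otherwise avoids the chambers. To obtain this configuration, place a small box at each end of each segment and join the boxes with the same index by disjoint tubes. This is possible in three dimensions.

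Thicken each segment to a circular cylinder $C_{jk}$ with cross-sectional area $\rho^2l\,g_{jk}$. Let $D^\rho$ be the Lipschitz domain formed by the chambers and cylinders. Put $\Omega_j=D_j\cup\bigcup_{k>j}C_{jk}$, and let $\xi_j(u)$ be the mean of $u$ over $D_j$. For a constant positive definite matrix $M$, define

$$a_M(u)=\rho^{-2}\int_{D^\rho}\nabla u^TM\nabla u\,dx,\qquad k_M=1/(M^{-1})_{33}.$$

We claim that, as $\rho\to0$,

$$\|u-Pu\|_{L^6(D^\rho)}^2\le C\rho^{2/3}a_M(u),\qquad\inf_{\xi(u)=v}a_M(u)=(1+o(1))\,k_M\mathcal L(v).\tag{2.10}$$

The Sobolev–Poincaré inequality gives $\|u-\xi_j(u)\|_{L^6(D_j)}^2\le C\rho^2a_M(u)$. Let $\bar u$ be the mean of $u$ over an end disc of a cylinder, lying in $\partial D_j$. The trace imbedding $W^{1,2}(D_j)\hookrightarrow L^4(\partial D_j)$ gives

$$|\bar u-\xi_j(u)|\le C\rho^{-1/2}\|\nabla u\|_{L^2(D_j)}\le C\rho^{1/2}a_M(u)^{1/2}.\tag{2.11}$$

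Stretching the cross-section of $C_{jk}$ to unit size, we further obtain $(\rho^{-2}\int_{C_{jk}}|u-\bar u|^6dx)^{1/3}\le Ca_M(u)$. This proves the first part of (2.10).

The lower bound in the second part follows from $\nabla u^TM\nabla u\ge k_M(\partial_3u)^2$, Jensen's inequality in each cylinder, and (2.11).

For the upper bound, put the origin at the lower end of a segment. The linear function $s(x)=k_M(M^{-1}x)_3$ satisfies $\nabla s^TM\nabla s=k_M$, and $|s-x_3|\le C\rho$ in the cylinder. Take $u=v_j$ in $D_j$ and $u=v_j+(v_k-v_j)s^*$ in $C_{jk}$, where $s^*$ is the truncation of $(s-C\rho)/(l-2C\rho)$ to $[0,1]$. This completes the proof of (2.10).

• **Step 2.** *Case 1).* Enlarging the chambers and rescaling, we arrange $|D_j|=m_j$. Take $\Omega=\rho D^\rho$. After a dilation, the two normalized integrals in (1.12) become $a_{M_i}/|D^\rho|$ and $a_{M_e}/|D^\rho|$, and $|D^\rho|\to1$.

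Applying the first part of (2.10) to the minimizers $u_i$, $u_e$ in (1.12) gives (2.3). By the second part, the infimum in (2.4) equals

$$(1+o(1))\min_{v'-v''=v}\big(k_{M_i}\mathcal L(v')+k_{M_e}\mathcal L(v'')\big)=(1+o(1))\,\frac{k_{M_i}k_{M_e}}{k_{M_i}+k_{M_e}}\,\mathcal L(v).$$

The constant factor is removed by dividing all cross-sectional areas by it.

• **Step 3.** *Case 2).* Carry out Step 1 inside the given domain, with $M=\mathrm{Id}$. Let $D_1$ contain all of $\Omega$ outside a small interior ball, and put the other chambers and the cylinders inside this ball.

Choose a smooth $J_0\ge0$ which vanishes outside the chambers, equals $1/|\Omega|$ near $\partial\Omega$, and satisfies $\int_{D_j}J_0\,dx=m_j$. Then fix a small $\rho$.

Let $c$ be smooth and positive on $\overline\Omega$ with $c=\rho^{-2}$ on $D^\rho$, and put $a_c(u)=\int_\Omega c\,|\nabla u|^2dx\ge a_{\mathrm{Id}}(u)$. Extend the test functions of Step 1 to $\Omega$, linearly in $v$, and let $c$ tend boundedly to zero outside $\overline{D^\rho}$. By dominated convergence, we can fix $c$ such that $a_c$ satisfies (2.4).

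Now use the probability measure $J\,dx$ with $J=(1-s)J_0+s/|\Omega|$, and add $\Omega\setminus D^\rho$ to $\Omega_1$. By (2.10) and the Sobolev–Poincaré inequality in $\Omega$,

$$\int_\Omega|u-Pu|^6J\,dx\le C\big(\rho^2+s\,(\min c)^{-3}\big)\,a_c(u)^3,$$

with $C$ independent of $\rho$, $c$ and $s$. For small $s>0$, conditions (2.2)–(2.4) thus hold for the form $a_c$ and the measure $J\,dx$.

The function $|\Omega|J-1$ is smooth, has compact support in $\Omega$ and has integral zero. By the theorem of [Moser 65] in its compactly supported form, there is a smooth diffeomorphism $H$ of $\Omega$, equal to the identity near $\partial\Omega$, with $\det DH=|\Omega|J$. It carries $J\,dx$ into $dx/|\Omega|$. It carries $a_c$ into $|\Omega|^{-1}\int\nabla u^TM\nabla u\,dx$ with

$$M=\big(c\,DH\,DH^T/J\big)\circ H^{-1}.$$

This is the form (1.12) for $M_i=(1+1/\lambda)M$ and $M_e=\lambda M_i$. ∎

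## 3. Re-entrant circuits and their interaction.

### a) Stable re-entry in a long ring.

**Definition 3.1.** A *clock* is a network together with a distinguished cell, the *port*, and a nonconstant periodic solution whose nontrivial Floquet multipliers lie in the open unit disc.

Let $2\pi/\omega$ be the minimal period. Near the orbit there is a smooth asymptotic phase $\Theta$ with values in $\mathbb T$ and $D\Theta\cdot f=\omega$; see [Guckenheimer 75]. If a current $\mathcal I$ is added to the right-hand side of (2.1) at the port, then

$$\dot\Theta=\omega+\mathcal I\,m_{port}^{-1}\,\partial\Theta/\partial v_{port}.\tag{3.1}$$

Let $V(\theta)$ and $Z(\theta)$ be the values of $v_{port}$ and $m_{port}^{-1}\partial\Theta/\partial v_{port}$ at the point of the orbit with phase $\theta$. In terms of their Fourier coefficients, put

$$c_q=\overline{\hat Z(q)}\,\hat V(q),\qquad q\in\mathbb Z.\tag{3.2}$$

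These numbers decay faster than any power of $q$, and $c_{-q}=\overline{c_q}$.

**Proposition 3.2. (Re-entry)** *Assume (H). For large $L$, the ring given by (1.8) with $j\in\mathbb Z/L\mathbb Z$ is a clock with $c_q\ne0$ for at least two integers $q\ge1$.*

**Proof.** • **Step 1.** *Contraction on the infinite chain.* Put $u=U(0)$ and $(\sigma x)_j=x_{j+1}$. Then $\sigma\varphi^\tau(u)=u$. Since $U_j(t)\to0$ as $|t|\to\infty$, the orbit is neither stationary nor periodic, and it stays away from $u$ for large $|t|$.

Choose a multiple $\ell$ of a coordinate functional with $\ell(f(u))=1$. Define

$$\Pi_xy=y-\frac{\ell(y)}{\ell(f(x))}\,f(x),\qquad\Psi=\sigma^k\varphi^{k\tau}.$$

Apply (1.9) with $x(0)=u+sy$, $\|y\|\le1$. At $t=0$ it gives $\|U(\vartheta)-u\|=O(s)$, whence $\vartheta=O(s)$. At $t=k\tau$ it gives

$$\|\Psi(u+sy)-u-\vartheta f(u)\|\le Ce^{-\beta k\tau}|s|+O(s^2).$$

Thus $\|\Pi_uD\Psi(u)\|\le Ce^{-\beta k\tau}$.

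The operator $Df(0)$ is a convolution with symbol $B-2g(1-\cos s)\,\mathbf e\mathbf e^T$. By Wiener's lemma, its spectrum in $\ell^\infty$ lies in the open left half-plane. We can therefore fix $k$ with

$$\|\Pi_uD\Psi(u)\|\le1/4,\qquad\|D\Psi(0)\|\le1/4.\tag{3.3}$$

• **Step 2.** *The periodic orbit.* Identify states of the ring with $L$-periodic sequences. Let $u^L$ be the periodic sequence which equals $u$ for $-L/2\le j<L/2$. For bounded $x$, $x'$, $t$ and $\|y\|\le1$, Gronwall's inequality in a weighted $\ell^1$-norm gives

$$\big|(\varphi^t(x)-\varphi^t(x'))_j\big|+\big|(D\varphi^t(x)y-D\varphi^t(x')y)_j\big|\le C\sum_ne^{-|j-n|}\,|x_n-x'_n|.\tag{3.4}$$

Use this to compare $u^L$ with $u$ for $|j|\le L/4$, and with $0$ for $L/4\le|j|\le L/2$. In the second range, $f(u^L)_j\to0$ uniformly. By (3.3), in the space of periodic sequences,

$$\|\Psi(u^L)-u^L\|+\|\sigma\varphi^\tau(u^L)-u^L\|\to0,\qquad\limsup_{L\to\infty}\|\Pi_{u^L}D\Psi(u^L)\|\le1/4.\tag{3.5}$$

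Near $u^L$, consider the return map $\mathcal P(x)=\sigma^k\varphi^{t(x)}(x)$ of the hyperplane $\ell(x-u^L)=0$, with $t(x)$ near $k\tau$. Its derivative is $\Pi_{\mathcal P(x)}\sigma^kD\varphi^{t(x)}(x)$, and its second derivative is bounded independently of $L$. By (3.5), for large $L$ it maps a ball of fixed radius into itself with Lipschitz constant at most $1/2$. Its fixed point $x^L$ satisfies $\|x^L-u^L\|\to0$.

For some $\tau_L\to\tau$, the point $\sigma\varphi^{\tau_L}(x^L)$ lies in the same ball of the hyperplane. It is again a fixed point, because $\sigma$ commutes with the flow. Hence it equals $x^L$, and the solution through $x^L$ satisfies

$$x_{j+1}(t+\tau_L)=x_j(t).\tag{3.6}$$

It has the period $L\tau_L$. Since $\|D\mathcal P\|\le1/2$, its nontrivial multipliers lie in the open unit disc. We take cell $0$ as the port.

• **Step 3.** *A uniform bound for the phase response.* Let $z(t)=\omega^{-1}D\Theta(x(t))$. This is the periodic solution of the adjoint variational equation with $z\cdot\dot x=1$. By uniqueness, it shares the symmetry (3.6). So $z(0)$ is invariant under the transpose of $\sigma^kD\varphi^{k\tau_L}(x^L)$.

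For $y\in\ker\ell$, this gives $z(0)\cdot y=z(0)\cdot D\mathcal P\,y+O(\|y\|)$. Summing the geometric series and using $z\cdot\dot x=1$, we obtain

$$\sum_{j\in\mathbb Z/L\mathbb Z}|z_j(t)|\le C\quad\text{for }0\le t\le\tau_L,\tag{3.7}$$

with $C$ independent of $L$.

• **Step 4.** *The phase flux through one bond.* Let $z_j^v$ be the first component of $z_j$. Put

$$\rho_j=z_j\cdot\dot x_j,\qquad J_j=g\,(z^v_{j+1}\dot v_j-z^v_j\dot v_{j+1}).$$

The variational equation and its adjoint give $\dot\rho_j=J_{j-1}-J_j$, and $\sum_j\rho_j=1$. Multiply by $\psi_j=\frac L{2\pi}\sin\frac{2\pi j}L$, sum over the ring and integrate over $[0,\tau_L]$. Using (3.6), we get

$$\sum_j(\psi_{j+1}-\psi_j)\,\rho_j(0)=\sum_j(\psi_{j+1}-\psi_j)\int_0^{\tau_L}J_j\,dt.\tag{3.8}$$

The differences $\psi_{j+1}-\psi_j$ are bounded and tend uniformly to $1$ for $|j|\le2\sqrt L$. By (3.4), $\dot x_j(t)\to0$ uniformly for $\sqrt L\le|j|\le L/2$ and $0\le t\le\tau_L$. Therefore (3.6)–(3.8) imply

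$$\int_0^{L\tau_L}J_0\,dt=\sum_j\int_0^{\tau_L}J_j\,dt\to1.\tag{3.9}$$

Expand the left-hand side by Parseval's identity. The term with $q=0$ vanishes. By (3.6), the $q$-th term vanishes whenever $c_q=0$. Each single term is bounded by

$$2g\int_0^{L\tau_L}|z_0^v|\,dt\cdot\frac1{L\tau_L}\int_0^{L\tau_L}|\dot v_0|\,dt\le\frac CL\int_0^{\tau_L}\sum_j|\dot v_j|\,dt\to0.$$

In view of (3.9), the number of indices with $c_q\ne0$ tends to infinity. ∎

### b) Lines of resting cells.

The transfer function of a resting cell is $\chi(s)=\mathbf e^T(s-B)^{-1}\mathbf e$. For (1.6) and (1.7), we have $1/\chi(i\nu)=ab+i\nu$. For (1.5),

$$\frac1{\chi(i\nu)}=a+\frac{\varepsilon^2\kappa}{\varepsilon^2+\nu^2}+i\nu\Big(1-\frac{\varepsilon\kappa}{\varepsilon^2+\nu^2}\Big),$$

and the real part is strictly decreasing in $|\nu|$. In all cases, $\chi(i\nu)\to0$ as $|\nu|\to\infty$. There is at most one exceptional frequency $\nu_*>0$, namely $\sqrt{\varepsilon\kappa-\varepsilon^2}$ for (1.5), such that

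$$\nu\notin\{0,\pm\nu_*\}\ \Longrightarrow\ \chi(i\nu)\notin\mathbb R\ \text{ and }\ \chi(i\nu)\ne\chi(i\nu')\ \ \forall\,\nu'\ne\nu.\tag{3.10}$$

A *line* of length $m$, mass $s$ and parameter $\gamma$ consists of $m$ cells of mass $s$ in series between two terminal cells. All $m+1$ conductances equal $s\gamma$. If $v_0$ and $v_{m+1}$ are the terminal potentials, its equations are

$$\dot v_l+I_{ion}(v_l,w_l)=\gamma\,(v_{l+1}-2v_l+v_{l-1}),\qquad\dot w_l+G(v_l,w_l)=0,\qquad1\le l\le m.\tag{3.11}$$

They do not contain $s$. The line injects the current $s\gamma(v_1-v_0)$ into its first terminal.

For a given clock, put $\chi_q=\chi(iq\omega)$ and

$$H_m(\psi)=\sum_{q\in\mathbb Z}c_q\,\chi_q^m\,e^{iq\psi}.\tag{3.12}$$

**Lemma 3.3. (Transmission through a line)** *Fix a clock and $m\ge1$. Drive (3.11) by $v_0=V(\theta)$ and $v_{m+1}=V(\theta+\psi)$, where $\dot\theta=\omega$. For small $\gamma>0$, there is a linearly stable periodic response $x_l(\theta,\psi)$, smooth on $\mathbb T^2$. The same holds for $v_{m+1}=0$, with a response $x_l^0(\theta)$. The averages*

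$$E(\psi)=\frac\gamma{2\pi}\int_{\mathbb T}Z(\theta)\big(v_1(\theta,\psi)-V(\theta)\big)d\theta,\qquad E^0=\frac\gamma{2\pi}\int_{\mathbb T}Z(\theta)\big(v_1^0(\theta)-V(\theta)\big)d\theta$$

*satisfy, in every $C^r(\mathbb T)$ as $\gamma\to0$,*

$$E(\psi)=E^0+\gamma^{m+1}\big(H_m(\psi)+O(\gamma)\big).\tag{3.13}$$

**Proof.** The operator $\omega\partial_\theta-B$ has the inverse $y\mapsto\int_0^\infty e^{tB}y(\theta-\omega t,\psi)\,dt$, which is bounded on every $C^r(\mathbb T^2)$. The implicit function theorem gives responses of size $O(\gamma)$ in $C^r$. Their variational equations are small perturbations of $\dot y_l=By_l$. Hence the responses are linearly stable and depend smoothly on $\psi$.

Let $d_l=v_l-v_l^0$, so that $d_0=0$ and $d_{m+1}=V(\theta+\psi)$. Let $\mathcal K$ be the Fourier multiplier in $\theta$ with symbol $\chi_q$. Subtracting the equations of the $l$-th cell and inverting, we find

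$$d_l=\gamma\,\mathcal K_l\,(d_{l-1}+d_{l+1}),\qquad\mathcal K_l=\mathcal K+O(\gamma)\ \text{ as operators on }C^r(\mathbb T^2).$$

Solve this tridiagonal system by its Neumann series. The first contribution to $d_1$ comes from the direct path from $m+1$ to $1$. Thus $d_1=\gamma^m(\mathcal K^md_{m+1}+O(\gamma))$, and (3.13) follows by Parseval's identity. ∎

A line will join two ports, or a port to itself, or a port to the *ground*. By the ground we mean an additional cell of mass $1$, near rest.

**Lemma 3.4. (Tuning and selection of one harmonic)** *Assume (H). There are a clock and an integer $p\ge1$ with the following properties.*

*1) For some line as in Lemma 3.3., $E(0)\ne0$ or $E^0\ne0$.*

*2) For all $d\in\mathbb C$ and $r\ge1$, the function $\operatorname{Im}(de^{ip\psi})$ is a limit in $C^r(\mathbb T)$ of finite sums $s_0+\sum_{m\ge1}s_mH_m$ with $s_0\in\mathbb R$ and $s_m\ge0$.*

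**Proof.** For a summable sequence $(\ell_q)$, the function

$$\mathcal R(\zeta)=\sum_{m\ge1}\zeta^m\sum_q\ell_q\chi_q^m=\sum_q\ell_q\,\frac{\chi_q\zeta}{1-\chi_q\zeta}\tag{3.14}$$

is meromorphic in $\mathbb C$. By (3.10), it has a pole at $1/\chi_q$ whenever $\ell_q\ne0$ and $q\omega\notin\{0,\pm\nu_*\}$.

• **Step 1.** *Part 1).* By Proposition 3.2., there are a clock and $p\ge1$ with

$$c_p\ne0,\qquad p\omega\ne\nu_*.\tag{3.15}$$

For any such clock, (3.14) with $\ell_q=c_q$ does not vanish identically. Thus $H_m(0)\ne0$ for some $m$. By (3.13), $E(0)\ne E^0$ for small $\gamma$, which gives Part 1).

• **Step 2.** *Removal of the exceptional frequency.* Attach this line to the clock with mass $\delta$. If $E(0)\ne0$, put both ends at the port. Otherwise join the port to the ground.

The equations depend smoothly on $\delta$ down to $\delta=0$. There they are triangular and have a periodic orbit whose nontrivial multipliers lie in the open unit disc. This orbit persists, and $V$, $Z$ vary continuously. Integration of (3.1) over a period shows that its frequency is $\omega+2\delta E(0)+O(\delta^2)$ or $\omega+\delta E^0+O(\delta^2)$, respectively.

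For a suitable small $\delta>0$, we obtain a new clock with $c_p\ne0$ and $\nu_*\notin\omega\mathbb Z$. We keep this clock. It satisfies (3.15), hence Part 1). Moreover, $\chi_q\notin\mathbb R$ for all $q\ne0$.

• **Step 3.** *Part 2).* Let $\ell$ be a real continuous functional on $C^r(\mathbb T)$ with $\ell(1)=0$ and $\ell(H_m)\ge0$ for all $m$. By the Hahn–Banach theorem, it suffices to show $\ell(e^{ip\psi})=0$.

The sequence $\ell_q=c_q\,\ell(e^{iq\psi})$ is summable, and $\ell_0=0$. The function (3.14) therefore has no pole on the positive real axis. Its Taylor coefficients $\ell(H_m)$ are nonnegative.

By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Hence $\mathcal R$ is entire, and $\ell_p=0$. Since $c_p\ne0$, the claim follows. ∎

### c) The phase equations.

The clock from Lemma 3.4., its frequency $\omega$ and the integer $p$ are now fixed. We call a vector field $F$ on $\mathbb T^K$ *admissible* if

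$$F_j(\theta)=\frac1{\mu_j}\sum_{k\ne j}\operatorname{Im}\big(d_{jk}\,e^{ip(\theta_k-\theta_j)}\big),\qquad\mu_j>0,\quad d_{jk}=d_{kj}\in\mathbb C.\tag{3.16}$$

These are equations of Kuramoto–Sakaguchi type. Their symmetry reflects the symmetry of the conductances.

**Proposition 3.5. (Realization of the phase equations)** *Assume (H). Let $F$ be admissible, $r\ge1$ and $\eta>0$. Then there is a network such that, for every sufficiently close tissue, (1.13) has an exponentially attracting invariant $C^r$-torus $\mathcal T\cong\mathbb T^K$. In suitable coordinates, the motion on it is*

$$\dot\theta=\omega'\mathbf 1+\delta\big(F(\theta)+R(\theta)\big),\qquad0<\delta\le\eta,\quad|\omega'-\omega|\le\eta,\quad\|R\|_{C^r}\le\eta.\tag{3.17}$$

**Proof.** • **Step 1.** *The network.* Take the ground and $K$ copies of the clock. In the $j$-th copy, multiply all masses and conductances by $\mu_j$. We add finitely many lines with masses $\delta s$, where the weights $s>0$ are fixed and $\delta$ is chosen later.

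To these lines we assign a vector field $\bar F$ on $\mathbb T^K$, the sum of the following contributions.

- A line between ports $j\ne k$ contributes $sE(\theta_k-\theta_j)/\mu_j$ to $\bar F_j$ and $sE(\theta_j-\theta_k)/\mu_k$ to $\bar F_k$.
- A line from port $j$ to itself contributes $2sE(0)/\mu_j$ to $\bar F_j$.
- A line from port $j$ to the ground contributes $sE^0/\mu_j$ to $\bar F_j$.

For each $j<k$, approximate $\operatorname{Im}(d_{jk}e^{ip\psi})$ as in Lemma 3.4., 2). For each $s_m>0$, join the two ports by a line of length $m$ and weight $s_m\gamma^{-m-1}$, with $\gamma$ small. By (3.13), $\bar F-F$ is then a constant vector plus an arbitrarily small error in $C^r$.

The line from Lemma 3.4., 1) adds to any one component an arbitrary constant of a fixed sign. With such lines we make all the constants equal. Thus

$$\|\bar F-F-c\,\mathbf 1\|_{C^r}\le\eta/2\quad\text{for some }c\in\mathbb R.\tag{3.18}$$

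• **Step 2.** *The limit $\delta=0$.* The equations depend smoothly on $\delta\ge0$. At $\delta=0$, the clocks and the ground evolve freely and drive the lines. The periodic orbits of the clocks, the rest state of the ground and the responses from Lemma 3.3. form a smooth invariant $K$-torus.

Near this torus, use smooth coordinates $(\theta,y)$. Here $\theta_j$ is the asymptotic phase of the $j$-th clock. The vector $y$ consists of coordinates transversal to the periodic orbits, the state of the ground, and the deviations of the lines from their responses.

At $\delta=0$ we have $\dot\theta=\omega\mathbf 1$. The set $y=0$ is linearly stable because the system is triangular. Thus the period map fixes $\theta$, and one of its iterates contracts $y$ in a small tube, which we rescale to $|y|\le1$. Induction on the order of differentiation shows that the iterates converge to $(\theta,y)\mapsto(\theta,0)$ in $C^{r+1}$.

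Let $\eta_0$ be the number from Lemma 1.4. Fix a multiple $T$ of the period so large that the time-$T$ map is within $\eta_0/4$ of this projection and $e^{-\varepsilon T}\le\eta_0/4$.

• **Step 3.** *Small $\delta>0$.* By Lemma 1.4., the network has an invariant graph $y=\Gamma_\delta(\theta)$, and $\Gamma_\delta\to0$ in $C^r$ as $\delta\to0$. By (3.1), $\dot\theta=\omega\mathbf 1+\delta\,\mathcal F(\theta,y)$ with a smooth function $\mathcal F$ independent of $\delta$. On the graph, therefore,

$$\dot\theta=\omega\mathbf 1+\delta\big(\mathcal F(\theta,0)+o(1)\big)\quad\text{in }C^r.$$

The mean of $\mathcal F(\theta+t\mathbf 1,0)$ over $t\in\mathbb T$ is $\bar F(\theta)$. Hence the equation $\omega\,Dk(\theta)\mathbf 1=\bar F(\theta)-\mathcal F(\theta,0)$ has a smooth solution $k$. In the coordinates $\theta+\delta k(\theta)$, the motion becomes $\dot\theta=\omega\mathbf 1+\delta(\bar F+o(1))$.

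By (3.18), we can fix $\delta$ such that (3.17) holds for the network, with $\omega'=\omega+\delta c$ and $\|R\|_{C^r}<\eta$.

• **Step 4.** *The tissue.* Apply Proposition 2.2. to this network, with $r+1$ derivatives, and adjoin the space $Y$ to the variables $y$. For sufficiently close tissues, both $S^T$ and $(\varphi^T,\Lambda)$ satisfy the assumption of Lemma 1.4. The invariant graph of the second map is $(\Gamma_\delta,0)$.

By (1.14) and (2.5), the invariant graph $\mathcal T$ of $S^T$ tends to $(\Gamma_\delta,0)$ in $C^r$. It is exponentially attracting and invariant under the semiflow. Since $\dot x=f(x)+\tilde f$ with $\tilde f\to0$ in $C^r$, the vector field for $\theta$ on $\mathcal T$ tends in $C^r$ to that of the network. As $\delta$ is fixed, (3.17) follows. ∎

## 4. Proofs of the main theorems.

### a) Universality of the phase equations.

Embed $\Sigma$ into a cube $(0,2\pi/p)^n$, and let $\pi_\Sigma$ be the nearest-point projection from a tubular neighbourhood. For $K>n$, number the first coordinates of $\mathbb T^K$ as $\theta_0,\dots,\theta_n$. Put $\phi_j=\theta_j-\theta_0$ for $1\le j\le n$ and, where defined,

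$$\pi(\theta)=\big(\theta_0,\pi_\Sigma(\phi)\big)\in\mathbb T\times\Sigma.\qquad\text{Then }D\pi\cdot\mathbf 1=(1,0).\tag{4.1}$$

**Proposition 4.1.** *For all $r\ge1$ and $\eta>0$, there is an admissible field $F$ on some $\mathbb T^K$ with an invariant manifold $\mathcal N$ which is normally attracting of order $r$. The map $\pi|_{\mathcal N}$ is a $C^r$-diffeomorphism onto $\mathbb T\times\Sigma$, and it carries $F$ into a field within $\eta$ of $(0,X)$ in $C^r$.*

**Proof.** • **Step 1.** *A density statement.* Let $\zeta_1,\dots,\zeta_n$ be variables on the unit circle. For $\beta\in\mathbb C^n$ with $\sum_j|\beta_j|<1$, put

$$S_\beta=\sum_j\beta_j\zeta_j,\qquad u_\beta=\frac{1+S_\beta}{|1+S_\beta|},\qquad Y_\beta=u_\beta\cdot\big(1,\beta_1\bar\zeta_1,\dots,\beta_n\bar\zeta_n\big).\tag{4.2}$$

We claim that the complex span of the $Y_\beta$ is dense in $C^r(\mathbb T^n,\mathbb C^{n+1})$.

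Its closure contains all Taylor coefficients of $Y_\beta$ with respect to $(\beta,\bar\beta)$ at $0$. In multi-index notation,

$$u_\beta=(1+S_\beta)^{1/2}(1+\bar S_\beta)^{-1/2}=\sum_{\alpha,\alpha'}k_\alpha k'_{\alpha'}\,\beta^\alpha\bar\beta^{\alpha'}\zeta^{\alpha-\alpha'}.$$

Here $k_\alpha=\frac12(\frac12-1)\cdots(\frac12-|\alpha|+1)/\alpha!$, and $k'_{\alpha'}$ is formed in the same way from $-\frac12$. None of these numbers vanishes. Lowering $\alpha_j$ by one multiplies $k_\alpha$ by $\alpha_j/(\frac32-|\alpha|)$. So the coefficient of $\beta^\alpha\bar\beta^{\alpha'}$ in $Y_\beta$ is a nonzero multiple of

$$\zeta^{\alpha-\alpha'}\big(\tfrac32-|\alpha|,\ \alpha_1\zeta_1^{-2},\dots,\alpha_n\zeta_n^{-2}\big).\tag{4.3}$$

Fix $q\in\mathbb Z^n$ and choose $\alpha,\alpha'$ with $\alpha-\alpha'=q$. Raising both $\alpha_j$ and $\alpha'_j$ by one preserves $q$. It changes the vector $(\frac32-|\alpha|,\alpha)$ by $\mathbf e_j-\mathbf e_0$, where $\mathbf e_0,\dots,\mathbf e_n$ is the standard basis.

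These differences span the vectors with coordinate sum zero, while $(\frac32-|\alpha|,\alpha)$ has coordinate sum $\frac32$. Hence the closed span contains $\zeta^q\mathbf e_0$ and $\zeta^q\zeta_j^{-2}\mathbf e_j$ for all $q$ and $j\ge1$. It thus contains all trigonometric polynomials, which proves the claim.

• **Step 2.** *The target field.* Extend $X$ smoothly to a neighbourhood of $\Sigma$ and add $-\beta_*(\phi-\pi_\Sigma(\phi))$ with a large constant $\beta_*$. The added term leaves the motion on $\Sigma$ unchanged and multiplies the normal linearization by $e^{-\beta_*t}$. Cut the field off inside the cube and continue it $2\pi/p$-periodically. Call the result $\tilde X$.

For the field

$$\dot\theta_0=0,\qquad\dot\theta_j=\tilde X_j(\phi),\quad1\le j\le n,\tag{4.4}$$

on $\mathbb T^{n+1}$, the manifold $\{\phi\in\Sigma\}$ is normally attracting of order $r$.

The field (4.4) is a smooth function of $\zeta_j=e^{ip\phi_j}$. By Step 1, it is approximated arbitrarily well in $C^r$ by a finite sum

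$$\operatorname{Im}\sum_hs_h\lambda_h^2\,Y_{\beta^h},\qquad s_h>0,\quad|\lambda_h|=1,\tag{4.5}$$

because every nonzero complex number has the form $s_h\lambda_h^2$.

• **Step 3.** *Fast auxiliary phases.* Introduce one further phase $\theta_h$ for each term of (4.5). With $\beta_0^h=1$ and a small $\mu>0$, set

$$\mu_j=1,\qquad\mu_h=\mu s_h,\qquad d_{hj}=d_{jh}=s_h\lambda_h\beta_j^h\qquad(0\le j\le n).$$

All other couplings are zero. The admissible field (3.16) then reads

$$\mu\dot\theta_h=\operatorname{Im}\big(\lambda_h(1+S_{\beta^h})\,e^{ip(\theta_0-\theta_h)}\big),\qquad\dot\theta_j=\sum_hs_h\operatorname{Im}\big(\lambda_h\beta_j^h\,e^{ip(\theta_h-\theta_j)}\big).\tag{4.6}$$

Pass to the time $t/\mu$ and set $\mu=0$. Since $\operatorname{Re}(1+S_{\beta^h})>0$, the formula

$$\theta_h=\theta_0+p^{-1}\big(\arg\lambda_h+\operatorname{Arg}(1+S_{\beta^h})\big)$$

defines a smooth graph over $\mathbb T^{n+1}$. It consists of equilibria with the normal eigenvalues $-p\,|1+S_{\beta^h}|<0$. On it, $e^{ip(\theta_h-\theta_0)}=\lambda_hu_{\beta^h}$, so the right-hand side of the second equation in (4.6) equals (4.5).

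By Theorem 1.3., the graph persists for small $\mu>0$. In the original time, its normal rate is at least $c/\mu$, and the field on it tends to (4.5) in $C^r$.

A second application of Theorem 1.3., within this graph, gives a manifold $\mathcal N$ near $\{\phi\in\Sigma\}$ with the asserted property of $\pi$. The linearization on its full normal bundle is block triangular, and the additional block decays at the rate $c/\mu$. So $\mathcal N$ is normally attracting of order $r$ in $\mathbb T^K$. ∎

### b) Proof of Theorem 1.1.

Take $F$ and $\mathcal N$ from Proposition 4.1. with tolerance $\eta/2$. Apply Proposition 3.5. to $F$ with a tolerance $\eta'$, which will be small. Proposition 2.3. provides a sufficiently close tissue in either case of the theorem. The tissue remains sufficiently close under small $L^\infty$-perturbations of the tensors. We obtain a torus $\mathcal T\subset\mathrm X$ with the motion (3.17).

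• **Step 1.** *The manifold $\mathcal M$.* Let $t_\delta$ be the multiple of $2\pi/\omega'$ nearest to $1/\delta$. The field $F$ is invariant under rotations along $\mathbf 1$. In the rotating frame $\theta-\omega't\mathbf 1$ and the slow time $\delta t$, (3.17) is thus a time-dependent perturbation of $F$ of $C^r$-size at most $\eta'$.

At the time $t_\delta$, the rotating frame coincides with the original one. Consequently, the time-$t_\delta$ map of (3.17) tends in $C^r$ to the time-one map of $F$ as $\eta'\to0$. By Theorem 1.3., it has an invariant manifold $\mathcal M\subset\mathcal T$ which tends to $\mathcal N$ in $C^r$. This manifold is invariant under the flow and exponentially attracting within $\mathcal T$.

For small $\eta'$, the map $\pi|_{\mathcal M}$ is a diffeomorphism. By (4.1), it carries (3.17) into

$$(\omega',0)+\delta\,\big(D\pi\cdot(F+R)\big)\circ(\pi|_{\mathcal M})^{-1}.$$

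For small $\eta'$, this is of the form (1.11).

• **Step 2.** *Attraction in $\mathrm X$.* Choose $t$ so large that $S^t$ halves the distance to $\mathcal T$ near $\mathcal T$, and halves the distance to $\mathcal M$ for points of $\mathcal T$ near $\mathcal M$. Comparing a point $x$ near $\mathcal M$ with a nearest point of $\mathcal T$, we get

$$\operatorname{dist}(S^tx,\mathcal M)\le\tfrac12\operatorname{dist}(x,\mathcal M)+C\operatorname{dist}(x,\mathcal T).$$

Hence $S^t$ reduces $\operatorname{dist}(\cdot,\mathcal M)+4C\operatorname{dist}(\cdot,\mathcal T)$ by the factor $3/4$. Near $\mathcal M$, the semiflow is uniformly Lipschitz on bounded time intervals. So $\mathcal M$ is exponentially attracting. ∎

### c) Proof of Theorem 1.2.

Let $\mathcal C$ be the automorphism of $\mathbb T^{2k}$ formed by $k$ copies of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Let $\Sigma$ be its mapping torus and $X$ the suspension field. Apply Theorem 1.1. with $r=1$ and small $\eta$. We use only (1.11), so the conclusions persist together with that theorem.

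*Part 1)* Since $\dot\theta>0$, there is no stationary point. The product of $\mathbb T$ with a fibre $\mathbb T^{2k}$ is a global cross-section with bounded return time. The second component of the return map is uniformly close to $\mathcal C$. The action of the return map on the first homology group therefore has the eigenvalue $(3+\sqrt5)/2>1$.

By [Manning 75], the topological entropy of a continuous self-map of a closed manifold is at least the logarithm of the spectral radius of this action. So the return map, and with it the flow, has positive entropy.

*Part 2)* Split $T\Sigma$ into the $k$-dimensional unstable bundle and the sum of the stable and flow directions, and write $\zeta=\zeta^u+\zeta^{cs}$. In the natural metric, the time-one map of $X$ multiplies $|\zeta^u|$ by $(3+\sqrt5)/2$ and does not increase $|\zeta^{cs}|$. Hence every sufficiently $C^1$-close map preserves the cones $|\zeta^{cs}|\le|\zeta^u|$ and at least doubles $|\zeta^u|$ on them.

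Use $s=\delta\theta/\omega$ as the independent variable in (1.11). We obtain $d\phi/ds=X(\phi)+R_2(s,\phi)$ with $\sup_s\|R_2(s,\cdot)\|_{C^1}\le C\eta$. All maps over unit intervals of $s$ are thus $C^1$-close to the time-one map of $X$. Variations starting in the unstable bundle grow at least like $c\,2^s$.

A variation $(\zeta_\theta,\zeta_\phi)$ at fixed time $t$ corresponds to the variation $\zeta_\phi-\zeta_\theta\,\dot\phi/\dot\theta$ at fixed $s$. The norm of the latter is at most $C\,|(\zeta_\theta,\zeta_\phi)|$. Since $\dot s\ge\delta/2$, the assertion follows. ∎

### d) Remarks.

**Remark 4.2.** The factor $\mathbb T$ in Theorem 1.1. cannot be omitted in general. Under (1.10), a stationary solution satisfies $W=\kappa\Phi_{tr}$ and

$$\mathcal A(\Phi_{tr})+\big\langle\Phi_{tr}^2,\ (\Phi_{tr}-a)(\Phi_{tr}-1)+\kappa\big\rangle=0,$$

whence $\Phi_{tr}=0$. A vector field with two nondegenerate zeros can therefore not be approximated in $C^1$ on an invariant copy of $\Sigma$ alone.

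**Remark 4.3.** The coordinates $\phi_j$ are the phase differences between $n+1$ re-entrant circuits. The chaos in Theorem 1.2. thus consists in a slow, irregular drift of their activation times. It is a different mechanism from the break-up of spiral waves seen in simulations.

**Remark 4.4.** Hypothesis (H) enters only through the existence of one clock with (3.15). For the Rogers–McCulloch and linearized Aliev–Panfilov models, it would therefore suffice to verify a single linearly stable periodic orbit of a single finite network, with $c_p\ne0$ for some $p\ge1$. We have not carried out this verification.
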